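# FINITE-SAMPLE EXPRESSIVITY REQUIRES ONLY A KINK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang et al. (2017) showed that $2n+d$ weights suffice for a two-layer ReLU network to fit arbitrary real labels on arbitrary $n$ points in $\mathbb{R}^d$. The usual elementary proofs project the points to a line, sort them, place a bias in each gap, and solve a triangular system, either directly or by induction.

We replace everything after the projection by one observation and the choice of a basis. Viewed as functions of the bias, the responses of a neuron to the $n$ points have their kinks in $n$ different places, so they are linearly independent. The resulting proof uses no ordering, no placement of biases, no induction and no approximation theorem. It applies to every activation that fails to be differentiable at exactly one point.

## 1 INTRODUCTION

Large neural networks can memorize their training data. Zhang et al. (2017) demonstrated this by experiment, and supported the experiments with a theorem: $n$ ReLU neurons that share one input weight vector can fit any labels on $n$ points. Which property of the ReLU is responsible?

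Their proof points to its vanishing on a half-line. If the points and the biases are suitably arranged, each neuron can correct one label without disturbing the earlier ones. Most of the proof goes into making this arrangement and checking that it works.

### 1.1 OUR CONTRIBUTIONS

**A proof with nothing to arrange.** We prove the same theorem, with the same architecture and the same number of weights, from a different property:

*Functions with kinks in different places are linearly independent.*

Project the sample to distinct numbers $t_1,\dots,t_n$, and consider the table $\max\{t_i-b,0\}$, with one row for each point and one column for each real bias $b$. Row $i$ is the only row with a kink at $b=t_i$, so the rows are independent. Hence some $n$ columns form a basis of $\mathbb{R}^n$, and these columns are the hidden neurons. This is the entire argument.

**Other activations.** The argument never asks where the activation vanishes. It therefore also covers the leaky ReLU, the absolute value and the threshold function. For the absolute value, no triangular arrangement exists once $n\ge3$.

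### 1.2 RELATED WORK

Zhang et al. (2017) interleave the biases with the sorted projections and show that the matrix of activations is triangular with nonzero diagonal. DeVore et al. (2021, Section 3) also interleave, and then add one neuron at a time by induction. A classical variant joins consecutive data points by segments and uses the changes of slope as output weights; see Nagler (2026, Section 4.2) for a recent use. These are the simplest self-contained proofs we know, and we compare with them in Section 2.1.

A second line of work treats general activations. Pinkus (1999, Theorem 5.1) and Petersen & Zech (2024, Section 9.1) deduce interpolation from universal approximation. Bubeck et al. (2020, Section 3) use universality to see that the neurons span $\mathbb{R}^n$ and then extract a basis. Our last step is theirs. Their neurons have separate weight vectors, so that statement does not give the count $2n+d$. Constantinescu & Popescu (2023) argue by smoothing the activation and using a Vandermonde system. Chen et al. (2026, Lemma 1) interpolate with a rank-one hidden weight matrix for continuous activations that are not mean-periodic. This includes the ReLU, but the hypothesis is itself a density property of the translates of the activation.

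The other ingredients of our proof also have precedents. Ito (1996) connects linear independence of neurons with the realization of finite mappings. Tamura & Tateishi (1997), working with the sigmoid, vary the bias and rule out a vector orthogonal to all the resulting activation vectors. He et al. (2018, Theorem 2.1) use kinks to prove that ReLU neurons are independent as functions of the input. Du et al. (2019, Theorem 3.1) use a similar argument in weight space to show that a ReLU kernel matrix is positive definite. We claim none of these ideas. Our contribution is to note that the kink argument, applied to the bias alone, gives the $2n+d$ theorem with neither the triangular construction nor a density result.

## 2 FINITE-SAMPLE EXPRESSIVITY

Write $\sigma(t)=\max\{t,0\}$. We use the network of Zhang et al. (2017),

$$c(x)=\sum_{j=1}^n w_j\,\sigma(\langle a,x\rangle-b_j),\qquad a\in\mathbb{R}^d,\quad b_j,w_j\in\mathbb{R}. \tag{1}$$

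It has two layers and $2n+d$ weights, where the shared vector $a$ is counted once, as in their paper.

**Theorem 1** (Zhang et al., 2017). *Let $x_1,\dots,x_n\in\mathbb{R}^d$ be distinct, and let $y\in\mathbb{R}^n$. Then the $2n+d$ weights in (1) can be chosen so that $c(x_i)=y_i$ for all $i$.*

Section A in the appendix contains the full proof. As in the original, $a$ and the biases depend only on the points, so changing the labels changes only the output weights.

### 2.1 IMPLICATIONS

**What is removed.** Every proof for the network (1) must find a vector $a$ that separates the points, since points with equal projections receive equal outputs. Table 1 lists the work that follows this step. The earlier elementary proofs put an order on the sample, choose $n$ biases to suit that order, and track which neuron is active at which point. Ours has none of these three steps. It uses the kink and two textbook facts: a proper subspace of $\mathbb{R}^n$ has a nonzero normal vector, and a spanning set contains a basis.

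Table 1: The steps of each proof after projecting to a line.

| proof | sorts the points | places the biases | tracks active neurons | concludes by |
|---|---|---|---|---|
| Zhang et al. (2017) | yes | yes | yes | inverting a triangular matrix |
| DeVore et al. (2021) | yes | yes | yes | induction on the width |
| changes of slope | yes | yes | yes | telescoping difference quotients |
| this paper | no | no | no | distinct kinks, then a basis |

The earlier proofs are already short, so the saving is in steps more than in lines. They also name the biases explicitly. Ours shows only that suitable biases exist, which is what the theorem asserts.

**The role of the activation.** The proof uses only that $\sigma$ is differentiable everywhere except at $0$. A shift of the biases moves the exceptional point anywhere. Thus Theorem 1 holds for every $\sigma\colon\mathbb{R}\to\mathbb{R}$ with exactly one point of non-differentiability.

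The case $\sigma(t)=|t|$ shows that no triangular system is hidden in the argument. Each neuron then vanishes on at most one of the projected points, whereas a triangular $n\times n$ matrix has a column with $n-1$ zeros. For $n\geq3$, no choice of biases or of ordering makes the matrix triangular, yet our proof applies word for word.

## 3 CONCLUSION

Memorization by $2n+d$ weights follows from the fact that distinct points produce kinks at distinct biases. Considering all biases at once makes this visible, and leaves the choice of $n$ of them to linear algebra.

## A PROOF OF THEOREM 1

**Lemma 1.** *If $t_1,\dots,t_n$ are distinct real numbers, then the vectors $v(b)=(\sigma(t_i-b))_{i=1}^n$, for $b\in\mathbb{R}$, span $\mathbb{R}^n$.*

*Proof.* Let $\lambda$ be orthogonal to all of them, so that $\sum_i\lambda_i\,\sigma(t_i-b)=0$ for every $b$. If some $\lambda_k$ were nonzero, exactly one term of this sum would fail to be differentiable at $b=t_k$, and the sum could not be identically zero. Hence $\lambda=0$. □

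*Proof of Theorem 1.* Choose $a$ orthogonal to none of the differences $x_i-x_j$ with $i\ne j$,[^1] so that the numbers $t_i=\langle a,x_i\rangle$ are distinct. The spanning set in Lemma 1 contains a basis $v(b_1),\dots,v(b_n)$. Write $y=\sum_j w_jv(b_j)$. The $i$-th coordinate of this equation is $y_i=c(x_i)$. □

[^1]: For example, take $a=(1,s,\dots,s^{d-1})$. Each $\langle a,x_i-x_j\rangle$ is a nonzero polynomial in $s$, so all but finitely many $s$ will do.

## B TRADING WIDTH FOR DEPTH

Zhang et al. (2017) also derive a deep, narrow version of their theorem, using interval indicators and a multiplexer. For completeness we recover it from the statement of Theorem 1. We use the standard device of carrying the input and a running sum through the layers (see Daubechies et al., 2022).

Fix $k\ge2$ and a network (1) that fits the sample, and write $t=\langle a,x\rangle$. Split the neurons into groups $G_1,\dots,G_{k-1}$, possibly empty, of size at most $\lceil n/(k-1)\rceil$. Let $s_\ell$ be the sum of the terms of (1) in the first $\ell$ groups, with $s_0=0$. Choose $M$ so that $t+M$ and all the $s_\ell+M$ are nonnegative on the sample.

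Hidden layer $\ell$ consists of a unit $h_j$ for each $j\in G_\ell$ and two further units $u_\ell$ and $r_\ell$. In the first layer, set $h_j=\sigma(t-b_j)$, $u_1=\sigma(t+M)$ and $r_1=\sigma(M)$. In layer $\ell\ge2$, set

$$h_j=\sigma(u_{\ell-1}-M-b_j),\qquad u_\ell=\sigma(u_{\ell-1}),\qquad r_\ell=\sigma\Big(r_{\ell-1}+\sum_{i\in G_{\ell-1}}w_ih_i\Big).$$

By the choice of $M$ and induction on $\ell$, on the sample we have $u_\ell=t+M$, $h_j=\sigma(t-b_j)$ and $r_\ell=s_{\ell-1}+M$. The output $r_{k-1}+\sum_{j\in G_{k-1}}w_jh_j-M$ therefore equals $s_{k-1}=c(x)$ there. The adjustable weights are $a$, one bias and one outgoing weight for each $h_j$, and the biases of $u_1$, $r_1$ and the output. The remaining $O(n+k)$ connections have fixed weight $1$. We have proved the following.

**Corollary 1.** *For each $k\ge2$, a ReLU network of depth $k$, with width at most $\lceil n/(k-1)\rceil+2$ and $2n+d+3$ adjustable weights, can fit arbitrary real labels on any $n$ distinct points of $\mathbb{R}^d$. For $k=O(n)$, the width is $O(n/k)$ and the number of weights, fixed ones included, is $O(n+d)$.*
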